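# Gaussian dynamic gene networks that are unfaithful for every choice of parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The Recursive Independence Test (RIT) of Nilsson et al. detects multivariate differentially expressed (MDE) genes. Its assumptions are justified by modelling the cell as a faithful Bayesian network with hidden and fixed variables, and the same justification has been proposed for time series. Static networks are faithful for almost all parameter values. Dynamic networks, however, reuse their parameters at every time step.

**Results:** We show that this justification fails for stationary linear Gaussian networks with time-invariant parameters. A three-gene loop with nonzero coefficients always has independencies that match no Bayesian network, even with hidden and fixed variables. A single self-regulating gene admits a faithful parameter value exactly when its lags are d, 2d, …, pd. A four-gene network without feedback is never faithful. Finally, for feed-forward networks in which variables may be hidden and fixed, deciding whether a gene is MDE for almost all parameters is polynomial-time equivalent to deciding whether a symbolic determinant vanishes.

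**Conclusion:** In these models d-separation is incomplete, and a complete deterministic polynomial-time replacement would derandomize symbolic determinant testing. RIT itself remains consistent when the class acts by shifting means, but faithfulness cannot be the reason.

## Background

A gene is MDE if it depends on the class label given some set of other measured genes. Nilsson et al. [1] showed that such genes can be found by following chains of pairwise dependencies. Their theorem requires strict positivity, composition and weak transitivity (the PCWT class).

Their case for this class rests on their Theorems 2 and 3. Positive distributions faithful to a Bayesian network are PCWT, and the property survives hiding variables and, under a genericity condition, fixing them [2]. They then propose to cover time series by treating a dynamic Bayesian network as an ordinary one, noting that further assumptions may be needed.

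For static networks the premise is mild, since unfaithful parameters form a null set [3–5]. This fact has also been invoked for dynamic gene networks [6]. However, the time-invariant parameters are themselves a null set among the parameters of the unrolled network, so the static theorem says nothing about them. This obstacle is raised as an open issue in [7]. Conditions for almost sure faithfulness of stationary linear processes are proposed in [8].

The closest negative result we know is due to Boege et al. [9], who give a static Gaussian network in which a chosen pattern of equal coefficients and variances forces an extra independence. In a dynamic network the pattern cannot be chosen. Every interaction and every gene has its own free parameter, and the only constraint is constancy in time.

We show that this constraint alone can rule out faithfulness. Thus stability, Gaussian noise and randomly drawn parameters are not sufficient for it. Our first examples use the classical time reversibility of stationary Gaussian processes [10]. A second mechanism needs no feedback, and we show that it can encode any determinant identity.

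## Theoretical background

A *network* has finitely many genes and edges G → H, each with a lag h ≥ 1. Two genes may be joined at several lags. Some genes respond to the class Y, which is uniform on {−1, +1}. Expression levels satisfy

$$H_t=\sum_{G\to H,\ \text{lag }h}\lambda_{G,H,h}\,G_{t-h}+\mu_HY+\varepsilon_{H,t},\qquad t\in\mathbb Z. \tag{1}$$

The noise terms ε_{H,t} ~ N(0, ω_H) are independent of each other and of Y. The free parameters are the coefficients λ, the variances ω_H > 0 and the shifts μ_H of the responding genes. All other shifts are zero. We consider only stable parameters and take the stationary solution in each class.

A network is *first-order* if all lags are 1. It is *feed-forward* if its genes form no directed cycle, self-edges included.

The *unrolled graph* has a node H_t for every gene and time, and the edges of (1). A distribution is *faithful* if its conditional independencies among finite sets of nodes are exactly the d-separations. Every d-separation gives an independence [11], so only the converse is in question.

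Within a class, all conditional covariances are rational functions of the parameters. Each therefore vanishes either identically or on a null set.

As in [1], finitely many nodes are measured, finitely many are fixed by conditioning, and the rest are hidden. Write M for the set of measured nodes that are MDE in the resulting distribution. In class y, the measured vector has a law N(m + yδ, Σ), where δ and Σ do not depend on the fixed values. We use the following Gaussian version of Theorem 1 of [1].

**Proposition 1.** *For every parameter value, M consists of the nodes reachable from {i : δ_i ≠ 0} through nonzero entries of Σ. This is also the output of RIT with exact tests.*

All proofs are in the Methods section. In Theorems 1–3 no gene responds to the class.

## Results

### A three-gene loop

Consider a first-order ring in which one gene also regulates itself:

$$U_t=b_1X_{t-1}+\varepsilon_{U,t},\qquad W_t=b_2U_{t-1}+\varepsilon_{W,t},\qquad X_t=aX_{t-1}+b_3W_{t-1}+\varepsilon_{X,t}. \tag{2}$$

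**Theorem 1.** *For every stable parameter value with ab₁b₂b₃ ≠ 0, the nodes X₂ and X₄ are*

- *independent given {X₁, X₃} and given {X₃, X₅};*
- *dependent given {X₃} and given {X₁, X₃, X₅}.*

*No finite directed acyclic graph, with any hidden nodes and any further nodes held fixed, has this pattern of d-separations.*

In particular, the path X₂ → U₃ → W₄ → X₅ ← X₄ is open given {X₃, X₅}, but its contribution always cancels. These distributions are Gaussian and hence PCWT [2]. Their independencies nevertheless cannot be obtained from any graph in the manner of Theorems 2 and 3 of [1].

### One gene with several lags

For a single gene we determine exactly when faithfulness is possible.

**Theorem 2.** *Let X_t = Σ_{h∈L} λ_h X_{t−h} + ε_t, where L is a finite nonempty set of positive integers. If L = {d, 2d, …, pd} for some d and p, almost every stable parameter value is faithful. Otherwise none is.*

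Among the 2^{k−1} lag sets with largest lag k, the number admitting a faithful distribution is therefore the number of divisors of k. The seasonal model with lags {1, 12} is never faithful.

### Networks without feedback

One might hope to restore faithfulness by excluding feedback. Take two parentless genes P and Q, and set

$$A_t=c_1P_t+c_2Q_t+\varepsilon_{A,t},\qquad C_t=c_3A_t+c_4A_{t-10}+c_5P_{t-1}+c_6Q_{t-100}+\varepsilon_{C,t}. \tag{3}$$

The lags are chosen for easy verification. Lemma 1 below converts the network to a first-order one. Let

$$T_0=\{A_{-12},A_{-10},A_{98},A_{100},\ C_{-11},C_{-9},C_{99},C_{101}\}.$$

**Theorem 3.** *In (3), the nodes C₀ and C₉₀ are d-connected given T₀ ∪ {C₋₁, C₁}, but are independent given this set for every parameter value.*

Here each node depends on only finitely many noise terms. The independence therefore holds exactly after a finite burn-in from any initial state.

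### Reading the MDE genes off the network

In a static Gaussian network, d-separation and Proposition 1 give M for almost all parameters in polynomial time. For dynamic networks one could try to add rules covering the examples above. To see how hard this is, consider three problems.

- **Generic MDE.** Given a first-order feed-forward network and its measured and fixed nodes, is a given measured node MDE for almost all parameters?
- **Generic independence.** Given such a network with no responding genes, nodes u and v, and a finite set K, is u ⊥ v | K for all parameters?
- **Symbolic determinant.** Given a square matrix whose entries are 0, ±1 or signed variables, is its determinant the zero polynomial?

**Theorem 4.** *These problems are equivalent under deterministic polynomial-time reductions. This remains true if Generic MDE is restricted to two measured nodes and one responding gene.*

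The third problem goes back to Edmonds [12], and we know of no deterministic polynomial-time algorithm for it. Such an algorithm would imply that NEXP has no polynomial-size Boolean circuits or that the permanent has no polynomial-size arithmetic formulas [13]. By Theorem 4, so would any sound and complete separation criterion for these networks that can be checked in deterministic polynomial time.

Fixed variables are essential to the hardness of Generic MDE. Without them, take all coefficients and shifts small and positive. Every path then contributes positively to Σ and δ. For almost all parameters, the zeros of Σ and δ are therefore determined by ancestry in the graph.

## Discussion

Our examples limit the argument of [1] for dynamic data, but not its algorithm. By Proposition 1, RIT is correct on all of them. In this setting, basing RIT on composition and weak transitivity is a real gain over assuming faithfulness.

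Methods that orient edges from independencies are more exposed. In Theorem 1, exact tests return a pattern that no graph explains, and no small perturbation of the parameters removes it. For feed-forward networks, Theorem 4 also suggests a remedy: the forced independencies can be identified, with small error probability, by evaluating a determinant at random parameters [14].

The results concern linear Gaussian models observed at more than two time points. They do not cover discrete or nonlinear networks. Nor do they cover a single transition from an unrestricted initial distribution, where no parameter is reused. We do not know whether first-order networks in which every gene has a self-edge are almost always faithful.

## Conclusion

Keeping the parameters of a linear Gaussian network constant in time can force independencies that its graph does not show. Recognizing them is as hard as symbolic determinant testing, even without feedback. The faithfulness argument for RIT therefore does not extend to these dynamic models in general.

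## Methods

We repeatedly use the following fact, which follows from the cofactor formula.

**(F)** If an invertible tridiagonal matrix has only nonzero entries next to the diagonal, then the off-diagonal corner entries of its inverse are nonzero.

### Proof of Proposition 1

Let N be the reachable set. The measured nodes outside N are jointly independent of Y and the nodes in N. They are therefore neither MDE nor found by RIT.

For i ∈ N, take a shortest chain from the support of δ to i. On this chain, δ is nonzero only at the first node, and Σ restricts to a matrix Σ′ as in (F). The first node depends on Y and consecutive nodes are correlated, so RIT finds i.

The log-odds of Y given the chain is affine, with coefficient vector 2Σ′⁻¹δ. Its last coefficient is nonzero by (F), so i ∈ M. ∎

### Proof of Theorem 1

Put b = b₁b₂b₃. Substitution in (2) gives

$$X_t=aX_{t-1}+bX_{t-3}+\xi_t,$$

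where ξ_t = ε_{X,t} + b₃ε_{W,t−1} + b₂b₃ε_{U,t−2} is independent of all earlier values of X. Hence X₂ ⊥ X₄ | {X₁, X₃}.

The covariance of X_s and X_t depends only on |s − t|. Since X is Gaussian, its law is invariant under t ↦ 6 − t. Hence also X₂ ⊥ X₄ | {X₃, X₅}.

Given {X₁, X₃}, the nodes X₂ and X₄ are independent and nondegenerate. Conditioning further on X₅ = aX₄ + bX₂ + ξ₅ makes their covariance a negative multiple of ab, which is nonzero.

The autocorrelations satisfy ρ₁ = a + bρ₂ and ρ₂ = (a + b)ρ₁. Since a ≠ 0, we have ρ₁ ≠ 0. Independence given X₃ would mean ρ₂ = ρ₁², so that ρ₁ = a + b and then b = bρ₁². This is impossible because |ρ₁| < 1.

Now suppose that a graph with fixed set T reproduces the four statements. Recall that two nodes are d-separated by a set exactly when that set separates them in the moral graph of the ancestral closure of all nodes involved [15]. Let 𝓗 be this moral graph for {X₂, X₃, X₄} ∪ T.

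Dependence given X₃ yields a path in 𝓗 from X₂ to X₄ avoiding {X₃} ∪ T. If X₁ were not a node of 𝓗, this path would avoid X₁ and would persist in the larger moral graph for conditioning on X₁ as well. This contradicts the first independence. So X₁ is a node of 𝓗, and likewise X₅.

All four statements are therefore decided by separation in 𝓗. Since {X₁, X₃} ∪ T separates X₂ from X₄, so does its superset {X₁, X₃, X₅} ∪ T. This is a contradiction. ∎

### Proof of Theorem 2

If L contains all positive differences of its elements, repeated subtraction of d = min L shows that L = {d, …, pd}. So if L is not of this form, there are i < j in L with j − i ∉ L.

The defining equation gives X₀ ⊥ X_{i−j} | {X_{−h} : h ∈ L}. Reversing time gives

$$X_0\perp X_{j-i}\mid\{X_h:h\in L\}.$$

But the path X₀ → X_j ← X_{j−i} is open given this set. Thus no parameter value is faithful.

If L = {d, …, pd}, both the process and the graph split into d independent copies, so assume d = 1. Let E be the adjacency operator of the graph on ℤ that joins distinct times at distance at most p. This graph contains the moral graph of every ancestral set. Hence, if u and v are d-connected given a finite set K, it contains a path from u to v avoiding K.

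Fix 0 < η < 1/(2p). By the Fejér–Riesz theorem, (I − ηE)⁻¹ is the covariance operator of a stable autoregression of order p. Its conditional covariance given K is

$$(I-\eta E_{K^c})^{-1}=\sum_{k\ge0}\eta^k(E_{K^c})^k,$$

where E_{K^c} is the restriction of E to the complement of K. The (u, v) entry is positive, so Cov(u, v | K) is a nonzero rational function of the parameters.

There are countably many triples (u, v, K), and d-connected sets contain a d-connected pair. Almost every parameter value is therefore faithful. ∎

### Lags in feed-forward networks

**Lemma 1.** *A feed-forward network with arbitrary integer lags can be replaced by a first-order feed-forward network with the same family of distributions, and the same d-connections, on the original nodes. Its size is polynomial in the original size and the largest absolute lag.*

*Proof.* Shift the clock of each gene by an amount that increases sufficiently along a topological order. All lags become positive. Then replace each edge of lag h by a chain of h edges through new hidden genes. This only subdivides edges of the unrolled graph.

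Eliminating the new genes multiplies the coefficients along each chain and adds independent white noise to its target. This gives a model of the original form. Every original parameter value arises, by taking the new variances small and reducing the target's variance accordingly. ∎

### Proof of Theorem 3

Let ν = Var(A_t) and κ_h = Cov(A₀, C_h). The A_t are independent, and κ_h = 0 unless h ∈ {0, 1, 10, 100}. These four values are nonzero when all coefficients are. At positive lags, the autocovariance of C vanishes except as follows.

| Lag | 1 | 9 | 10 | 90 | 100 |
|---|---|---|---|---|---|
| ν × autocovariance | κ₀κ₁ | κ₁κ₁₀ | κ₀κ₁₀ | κ₁₀κ₁₀₀ | κ₀κ₁₀₀ |

Lag 99 is absent because P and Q are independent.

Consider C at the times −11, −9, −1, 0, 1, 90, 99, 101. We first condition on the four A-nodes of T₀.

- A₋₁₂, A₉₈ and A₁₀₀ are correlated only with C₋₁₁, C₉₉ and C₁₀₁ respectively, each with covariance κ₁.
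- A₋₁₀ is correlated only with C₋₉, C₀ and C₉₀, with covariances κ₁, κ₁₀ and κ₁₀₀.

Conditioning therefore cancels the covariances of the pairs (−9, 0) and (0, 90), and creates one for (−9, 90). The following off-diagonal covariances remain.

| Pairs of times | ν × covariance |
|---|---|
| (0, 1), (0, −1) | κ₀κ₁ |
| (1, −9), (−1, −11) | κ₀κ₁₀ |
| (1, 101), (−1, 99) | κ₀κ₁₀₀ |
| (99, 90) | κ₁κ₁₀ |
| (−9, 90) | −κ₁κ₁₀₀ |

The four C-nodes of T₀ are now uncorrelated, with common variance σ = Var(C_t) − κ₁²/ν. Conditioning on them as well gives the following *sign-reversal property*.

**(S)** Conditioning on T₀ leaves C₁ and C₋₁ uncorrelated and lowers their variances by the same amount ρ. Moreover,

$$\operatorname{Cov}(C_{\pm1},C_{90}\mid T_0)=\pm w,\qquad w=\frac{\kappa_0\kappa_1\kappa_{10}\kappa_{100}}{\nu^2\sigma}.$$

Given T₀, the node C₀ is uncorrelated with C₉₀ and has equal covariances with C₁ and C₋₁. When we also condition on C₁ and C₋₁, their contributions to Cov(C₀, C₉₀) cancel by (S). This proves the independence. On the other hand, the path

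$$C_0\leftarrow A_0\leftarrow P_0\to C_1\leftarrow A_{-9}\to C_{-9}\leftarrow P_{-10}\to A_{-10}\leftarrow Q_{-10}\to C_{90}$$

is open. ∎

### Proof of Theorem 4: reduction to determinants

In a first-order feed-forward network, the ancestors of the given nodes form a set of polynomial size. On this set the covariance matrix is Ψ = B⁻¹ΩB⁻ᵀ. Here B is the identity minus the coefficient matrix, and Ω is the diagonal matrix of noise variances. The matrix

$$\begin{pmatrix}\Omega&B\\B^{\mathsf T}&0\end{pmatrix}$$

has determinant ±1, and the lower right block of its inverse is −Ψ.

The statement u ⊥ v | K is equivalent to det Ψ_{uK,vK} = 0. By Jacobi's complementary minor identity, this determinant is, up to sign, a minor of the displayed matrix. That minor is an instance of Symbolic determinant.

For Generic MDE with fixed set T, replace Y by a Gaussian root node. Then δ_i vanishes exactly when Cov(i, Y | T) does, and Σ_ij = Cov(i, j | T, Y). The argument above decides which of these vanish identically. For almost all parameters the others are nonzero, and Proposition 1 gives M.

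### Proof of Theorem 4: reduction from determinants

We write the determinant as an entry of a product of rotations, realize that product as a conditional covariance structure, and read out the entry using (S). The first step combines register programs [16] with the idea of block encoding [17]. Signs are represented by a double cover, as in [18].

**Lemma 2.** *From an instance of Symbolic determinant one can construct, in polynomial time, skew-symmetric signed permutation matrices J₁, …, J_d, indices i₁, …, i_d ≥ 1 and coordinates "in" and "out" with the following property. The polynomial*

$$f(\theta)=\big[(I+\theta_{i_d}J_d)\cdots(I+\theta_{i_1}J_1)\big]_{\rm out,in}$$

*is zero exactly when the determinant is.*

*Proof.* By Mahajan and Vinay [19], a determinant is the sum, over the source-to-sink paths of an acyclic graph, of the products of edge labels. The graph is constructible in polynomial time, and its labels are matrix entries or ±1.

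Delete the edges labelled 0. Subdivide edges, using the label 1, until all source-to-sink paths have equal length. Then replace ±1 by ± a new variable. This homogenizes the path sum, so it does not affect whether the sum vanishes. Every label is now of the form ±z_i.

Use one coordinate, called a register, for each vertex, together with auxiliary coordinates. Start with 1 in the source register and 0 elsewhere. A matrix I + θJ pairs up the coordinates and maps each pair (r, s) to (r − θs, s + θr). We may choose the pairs and their orientations. A register paired with a zero coordinate keeps its value.

Process the edges so that all edges into a vertex precede all edges out of it. For an edge from a to b labelled ±z_i, take two steps with θ_i:

1. Pair register a with a zero auxiliary coordinate, which receives θ_i times the value of a.
2. Pair that coordinate with register b, oriented so that b gains ±θ_i² times the value of a.

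In both steps, pair every other register with a zero auxiliary coordinate. Pair the remaining used auxiliaries with each other, adding one unused auxiliary if parity requires it. Pair the unused auxiliaries with each other, so that they stay zero. A polynomial, even number of coordinates suffices.

The sink register ends with the path sum evaluated at z_i = θ_i². ∎

A *coupling* of lag h from gene G to gene H is a new hidden parentless gene Z with edges Z_t → G_t and Z_t → H_{t+h}. We allow G = H if h ≠ 0. For childless G and H, a coupling adds constants to their variances and adds a free real *weight* to Cov(G_t, H_{t+h}) for all t. It changes no other covariance among existing nodes.

**Lemma 3.** *Let s₁, …, s_m be distinct odd integers, and likewise s′₁, …, s′_m. One can construct genes R₁, …, R_q with couplings among them, an integer τ, and m disjoint sequences of their nodes, called tracks, such that:*

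1. *Track k starts at gene R₁ at time s_k and ends at gene R_q at time s′_k + τ. The tracks contain no other nodes of R₁ or R_q.*
2. *For all parameters, different tracks are uncorrelated, and all tracks have the same tridiagonal covariance matrix Γ. Its entries next to the diagonal are coupling weights.*

*The running time and all lags are polynomial in m and the magnitudes of the given integers.*

*Proof.* Couple consecutive genes at lag 0. Each odd-numbered gene carries one node per track. Suppose two successive odd-numbered genes use the time sets S and S′. The gene between them uses the times S ∪ S′ and is coupled to itself at some lag h.

This extends all tracks identically, provided that S and S′ are disjoint and that the pairs at distance h in S ∪ S′ are exactly the old and new times of each track. The condition is symmetric in S and S′. It holds if each track moves by +h or −h and h exceeds the diameter of S. The two directions have the same weight, because an autocovariance is symmetric.

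Now move track k by +h and all others by −h. Then move each track back by h − Δ. Overall, track k moves by Δ and the others by −Δ. If the resulting times are distinct, both moves satisfy the condition once h exceeds the old diameter and h − Δ exceeds the new one.

Translate the targets by an even integer so that they are disjoint from the starting times. Apply the double move with Δ = (s′_k − s_k)/2 for k = 1, …, m. After the k-th double move the times are, up to a common translation, s′₁, …, s′_k, s_{k+1}, …, s_m. These are distinct, as required. ∎

**The network.** Take the matrices of Lemma 2. Create a *junction* (r, ℓ, e) for each layer r = 0, …, d, coordinate ℓ and sign e = ±1. From (r − 1, ℓ, e), draw two links:

- a link of colour 0 to (r, ℓ, e);
- a link of colour i_r to (r, ℓ′, ee′), where e′ = (J_r)_{ℓ′ℓ} is the nonzero entry in column ℓ.

Each junction has at most one outgoing and one incoming link of each colour.

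Start from network (3), and identify junctions with nodes of C. Place (d, out, +1) at time 1 and (d, out, −1) at time −1. Place the others at times 1001, 2001, and so on. The junctions are then mutually uncorrelated, and those other than C₁ and C₋₁ are uncorrelated with T₀ and C₉₀.

Let N be an even integer exceeding the diameter of the set of all times used so far. For a link of colour i from time t to time t′, request a track from t + iN to t′ + iN. The starting times are distinct and odd, as are the targets, so Lemma 3 applies.

For each colour i, add a coupling from C to R₁ with lag iN and weight α_i, and a coupling from C to R_q with lag iN + τ and weight β_i. By the choice of N, the only correlations between a track and the junctions, T₀ or C₉₀ are those joining its two ends to the two junctions of its link. The couplings add only white noise to C, so (S) still holds.

Let u be the junction (0, in, +1). Let K consist of T₀, all tracks and all junctions except u. We claim that, whenever all coefficients are nonzero,

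$$u\perp C_{90}\mid K\iff f(\theta)=0,\qquad\text{where }\theta_i=\frac{\alpha_i\beta_i}{\alpha_0\beta_0}. \tag{4}$$

**Conditioning on the tracks.** Let g₁ and g₂ be the first and last diagonal entries of Γ⁻¹. Let g be its off-diagonal corner entry, which is nonzero by (F). Conditioning on a track of colour i lowers the variances of its two junctions by g₁α_i² and g₂β_i². It also adds −gα_iβ_i to their covariance.

Let Φ be the covariance matrix of the junctions given all tracks. It is block tridiagonal by layers. All junctions in a layer have the same incoming colours and the same outgoing colours, so the diagonal blocks are scalar.

The matrix Φ commutes with the swap e ↦ −e. Let Φ₋ be its restriction to the vectors that change sign under this swap. The block (r, r − 1) of Φ₋ is

$$-g\alpha_0\beta_0\,(I+\theta_{i_r}J_r).$$

Since J_r is skew-symmetric and orthogonal, this block is a nonzero multiple of the orthogonal matrix O_r = (I + θ_{i_r}J_r)/(1 + θ_{i_r}²)^{1/2}.

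Change the basis of layer r by O_r⋯O₁. This turns Φ₋ into Φ₀ ⊗ I, with Φ₀ as in (F). Hence the block (d, 0) of Φ₋⁻¹ is a nonzero multiple of O_d⋯O₁.

Let χ be the vector with entry +1 at C₁, entry −1 at C₋₁ and zeros elsewhere. By symmetry of Φ, we have shown that

$$(\Phi^{-1}\chi)_u\ \text{ is a nonzero multiple of }f(\theta). \tag{5}$$

**Conditioning on T₀.** The set T₀ is independent of the tracks, so their effects on conditional covariances add. By (S), the covariance matrix of the junctions becomes Φ′, obtained from Φ by subtracting ρ from the diagonal entries at C₁ and C₋₁. Their covariance with C₉₀ becomes wχ, with w ≠ 0.

The regression vector of C₉₀ on the junctions is therefore ζ = wΦ′⁻¹χ. It is nonzero and changes sign under the swap. Consequently

$$\Phi\zeta=(w+\rho\,\zeta_{C_1})\chi,$$

so ζ is a nonzero multiple of Φ⁻¹χ. The independence in (4) holds exactly when ζ_u = 0. Together with (5), this proves (4).

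**Completing the reduction.** If f is the zero polynomial, the independence holds whenever all coefficients are nonzero, and hence everywhere by continuity. Otherwise it fails for some parameters, since the θ_i can take arbitrary nonzero values. All lags are polynomially bounded, so Lemma 1 gives a first-order instance of Generic independence.

For Generic MDE, add one responding gene

$$D_t=\lambda C_t+\mu Y+\varepsilon_{D,t}$$

before applying Lemma 1. Fix K and measure only u and D₉₀. Then δ = (0, μ), and the off-diagonal entry of Σ is λ Cov(u, C₉₀ | K). By Proposition 1, u is MDE for almost all parameters if the determinant is not the zero polynomial, and for no parameters if it is. ∎

## References

1. Nilsson R, Peña JM, Björkegren J, Tegnér J: **Detecting multivariate differentially expressed genes.** *BMC Bioinformatics* 2007, **8**:150.
2. Peña JM, Nilsson R, Björkegren J, Tegnér J: **Identifying the relevant nodes without learning the model.** *Proc UAI* 2006. arXiv:1206.6847.
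3. Spirtes P, Glymour C, Scheines R: *Causation, Prediction, and Search.* 2nd edition. MIT Press; 2000.
4. Meek C: **Strong completeness and faithfulness in Bayesian networks.** *Proc UAI* 1995. arXiv:1302.4973.
5. Boeken P, Forré P, Mooij JM: **Are Bayesian networks typically faithful?** arXiv:2410.16004.
6. Lèbre S: **Inferring dynamic genetic networks with low order independencies.** arXiv:0704.2551.
7. **Temporal properties of conditional independence in dynamic Bayesian networks.** arXiv:2511.10266.
8. González-Pérez I: **Causality for VARMA processes with instantaneous effects: the global Markov property, faithfulness and instrumental variables.** arXiv preprint, 2025.
9. Boege T, Kubjas K, Misra P, Solus L: **Colored Gaussian DAG models.** arXiv:2404.04024.
10. Weiss G: **Time-reversibility of linear stochastic processes.** *J Appl Probab* 1975, **12**:831–836.
11. Thams N, Søndergaard R, Weichwald S, Peters J: **Identifying causal effects using instrumental time series: nuisance IV and correcting for the past.** *J Mach Learn Res* 2024, **25**.
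12. Edmonds J: **Systems of distinct representatives and linear algebra.** *J Res Natl Bur Stand B* 1967, **71**:241–245.
13. Kabanets V, Impagliazzo R: **Derandomizing polynomial identity tests means proving circuit lower bounds.** *Comput Complexity* 2004, **13**:1–46.
14. Schwartz JT: **Fast probabilistic algorithms for verification of polynomial identities.** *J ACM* 1980, **27**:701–717.
15. Lauritzen SL, Dawid AP, Larsen BN, Leimer HG: **Independence properties of directed Markov fields.** *Networks* 1990, **20**:491–505.
16. Ben-Or M, Cleve R: **Computing algebraic formulas using a constant number of registers.** *SIAM J Comput* 1992, **21**:54–58.
17. Gilyén A, Su Y, Low GH, Wiebe N: **Quantum singular value transformation and beyond.** *Proc STOC* 2019.
18. Bilu Y, Linial N: **Lifts, discrepancy and nearly optimal spectral gap.** *Combinatorica* 2006, **26**:495–519.
19. Mahajan M, Vinay V: **Determinant: combinatorics, algorithms, and complexity.** *Chicago J Theoret Comput Sci* 1997, Article 5.
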